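# On Almost Sure Learning in Myopic Tandem Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a line of myopic Bayesian agents, each of whom sees a private signal and her predecessor's message. Signals are i.i.d. given the state. There are finitely many states and messages, no two messages have identical costs, and each state has its own costless message. For two states and unbounded likelihood ratios, Dia proved learning in probability when a "don't know" message is available, and conjectured that almost sure learning can fail. We show that in Dia's model it never fails. More generally, for any number of states and messages, we determine exactly which cost functions guarantee almost sure learning for all priors and all unbounded signals: two guesses may be optimal together only at beliefs that rule out both. We also show that an error probability of order $1/t$ forces almost sure learning under every cost function, and that this rate condition cannot be weakened, already with three states.

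## 1 Introduction

### 1.1 Motivation

A network learns in probability if a late agent is unlikely to be wrong. It learns almost surely if, from some point on, nobody is wrong. The difference matters in a tandem, where a single misleading signal can erase a long run of correct decisions. The error probabilities are often not summable, so the Borel–Cantelli lemma does not tell us whether such reversals stop.

### 1.2 Problem Statement

Dia [Dia09] studied two states and three messages: two guesses, and a "don't know" that costs less than half as much as a wrong guess. Theorems 3 and 4 of that thesis establish learning in probability under unbounded likelihood ratios, with three or more messages. Its Section 5.2.2 conjectures that almost sure learning sometimes fails with three messages, and that it fails in a particular binary example whose error is of order $1/t$. The extension to more states is left open.

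We ask, for any number of states and messages, when learning in probability is in fact almost sure.

### 1.3 Contributions

The following results hold in the model of Section 3. Call a cost function *separated* if two guesses can both be optimal only at beliefs that give probability zero to both guessed states.

- Separated costs and unbounded signals imply almost sure learning (Theorem 1). The probability that *any* agent from $t$ onward errs is at most a constant times the probability that agent $t$ errs. This strengthens Dia's theorems for three or more messages and disproves the first conjecture.
- Every non-separated cost admits a prior and unbounded signals for which learning occurs in probability but not almost surely (Theorem 2). Separation is therefore the exact condition.
- Under any cost, an error probability of $O(1/t)$ implies almost sure learning (Theorem 3). This disproves the second conjecture. With three states, no bound $\omega(t)/t$ with $\omega(t)\to\infty$ suffices (Theorem 4).

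### 1.4 Outline

Section 2 reviews earlier work. Sections 3 and 4 give the model and basic tools, Section 5 contains the theorems, and Section 6 concludes.

## 2 Background and Prior Work

### 2.1 Decentralized Hypothesis Testing

Cover [Cov69] designed binary rules that learn almost surely from unbounded likelihood ratios. Papastavrou and Athans [PA92] proved learning in probability for myopic binary rules, and Dia [Dia09] extended this to larger message sets. For bounded likelihood ratios, Dia showed that myopic ternary rules do not learn. Drakopoulos, Ozdaglar and Tsitsiklis [DOT13] showed that in the bounded case no binary rules learn almost surely, however many predecessors are observed.

### 2.2 Social and Observational Learning

When the whole history is observed, the public belief is a martingale. Smith and Sørensen [SS00] exploit this with two states, and Arieli and Mueller-Frank [AM21] and Chen [Che26] do so with more. In a tandem one relies instead on the improvement principle: an agent does at least as well as the predecessor she could copy [BF04, ADLO11].

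The closest general result is due to Kartik, Lee, Liu and Rappoport [KLLR24]. They characterize convergence of expected payoffs to the optimum, for general states, actions and networks, in terms of the beliefs at which a signal has no value. In our setting this gives learning in probability. We use their condition and their compactness idea.

For two states and two actions, Lobel et al. [LADO09] obtain convergence rates in the tandem. Rosenberg and Vieille [RV19] characterize when the expected number of wrong decisions is finite. That property implies almost sure learning, but it restricts the tails of the signals.

### 2.3 Summary for Myopic Tandems

| Cost function | In probability | Almost surely |
|---|---|---|
| Two guesses and a cheap "don't know" | Always [Dia09] | Always (Theorem 1) |
| Any separated cost | Always [KLLR24] | Always (Theorem 1) |
| Any non-separated cost | Always [KLLR24] | Not always (Theorem 2) |

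*Table 1: Learning with unbounded signals.*

## 3 The Model

### 3.1 Agents and Signals

The state $H$ lies in $\Theta=\{1,\dots,m\}$, where $m\ge2$, and has a prior $\pi$ of full support. Given $H=\theta$, the signals $X_1,X_2,\dots$ are i.i.d. with density $\ell_s(\theta)$ with respect to a measure $\nu(ds)$. The $m$ signal laws are mutually absolutely continuous. We call $\ell_s\in\mathbb R^m$ the likelihood vector of the signal $s$.

Agent $t$ observes $X_t$ and, if $t\ge2$, the message $M_{t-1}$. She sends a message $M_t$ from a set $\mathcal M\supseteq\Theta$ of size $D<\infty$. Messages in $\Theta$ are *guesses*, and the others are *hedges*.

### 3.2 The Decision Problem

Message $c$ costs $J(c,\theta)$ in state $\theta$. The correct guess is free and every other message is costly. After scaling, there is a $\kappa\in(0,1/2]$ with
$$J(\theta,\theta)=0,\qquad 2\kappa\le J(c,\theta)\le1\quad(c\ne\theta).$$
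Distinct messages have distinct cost vectors. Only Theorem 2 uses this last assumption.

For $v\in\mathbb R^m$, put $J(c,v)=\sum_\theta J(c,\theta)v_\theta$ and $V(v)=\min_cJ(c,v)$. A message attaining the minimum is *optimal for* $v$. Agents are myopic: $M_t$ is optimal for agent $t$'s posterior $p_t$. Ties may be broken arbitrarily, including by independent randomization.

We write $v\circ w$ for the coordinatewise product, $|\cdot|$ for the $\ell^1$ norm, $\mathbf 1_\theta$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Let
$$x_t(c)_\theta=P(M_t=c,\,H=\theta),\qquad e_t=P(M_t\ne H),\qquad \zeta_t=E[J(M_t,H)].$$
After message $c$ and signal $s$, the posterior of agent $t+1$ is proportional to $x_t(c)\circ\ell_s$.

## 4 Learning: Definitions and Basic Tools

### 4.1 Two Modes of Learning

**Definition 1.** The network *learns in probability* if $e_t\to0$. It *learns almost surely* if, with probability one, $M_t=H$ for all large $t$.

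A *lapse* is an event $\{M_t=H\ne M_{t+1}\}$. Let $\Phi$ be the expected number of lapses. The following reduction is standard; compare [Dia09, DOT13].

**Lemma 1.** *The network learns almost surely if and only if $e_t\to0$ and $\Phi<\infty$.*

*Proof.* If $e_t\to0$, then almost surely $M_t=H$ infinitely often. If also $\Phi<\infty$, there are finitely many lapses, so $M_t=H$ eventually.

Conversely, almost sure learning gives $e_t\to0$. It also gives, for each $\theta$, a time $T$ with $P(M_t=\theta\text{ for all }t\ge T\mid H=\theta)>0$. The messages form a Markov chain given $H$, so $\sum_{t\ge T}P(M_{t+1}\ne\theta\mid M_t=H=\theta)<\infty$. ∎

### 4.2 The Value of a Signal

Say that a guess $a$ *dominates* $v\in\mathbb R^m$ if $v_a>0$ and $\sum_{\theta\ne a}|v_\theta|\le\kappa v_a$. In that case
$$J(c,v)-J(a,v)\ge\kappa v_a>0\qquad(c\ne a),$$
so $a$ is the unique optimal message for $v$.

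For $v\ge0$, the value of one signal is
$$g(v)=V(v)-\int V(v\circ\ell_s)\,\nu(ds).$$
This function is nonnegative, continuous and positively homogeneous.

The vector $x_t(c)$ is an integral of vectors for which $c$ is optimal, so $c$ is optimal for $x_t(c)$. This is the observation behind the overturning principle of [SS00]. The improvement principle therefore takes the form
$$\zeta_t-\zeta_{t+1}=E\big[J(M_t,p_{t+1})-V(p_{t+1})\big]=\sum_c g(x_t(c)).\tag{1}$$

**Definition 2.** Signals are *unbounded* if, for every $\theta$ and every $R$, the event $\ell_s(\theta)>R\sum_{\theta'\ne\theta}\ell_s(\theta')$ has positive probability. They are *always useful* if $g(p)>0$ at every belief $p$ other than a point mass.

The first notion is that of [AM21], and agrees with Dia's when $m=2$. The second is the condition of [KLLR24], specialized to our costs.

Unbounded signals are always useful. Indeed, if $c$ is optimal for $p$, choose $\theta\ne c$ in the support of $p$. With positive probability $\theta$ dominates $p\circ\ell_s$, so $g(p)>0$. Real Gaussian signals with distinct means and a common variance are also always useful, although they are not unbounded when $m\ge3$. For these, take $\theta\ne c$ with the largest or the smallest mean in the support of $p$.

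**Lemma 2** (a special case of [KLLR24]). *If signals are always useful, the network learns in probability.*

*Proof.* By (1), every limit point $x$ of $(x_t)$ has $g(x(c))=0$ for all $c$. Each nonzero $x(c)$ is therefore a multiple of some $\mathbf 1_\theta$. Since $c$ is optimal for $x(c)$, we have $c=\theta$. ∎

### 4.3 Separated Costs

**Definition 3.** The cost $J$ is *separated* if, whenever two distinct guesses $a,b$ are both optimal for a belief $q$, we have $q_a=q_b=0$.

## 5 Almost Sure Learning

### 5.1 The Separated Case

**Theorem 1.** *Suppose that the cost is separated and the signals are always useful, for instance unbounded. Then the network learns almost surely, and the expected number of hedges is finite. Moreover, for a constant $C$ depending only on the cost and the signal laws,*
$$P(M_i\ne H\text{ for some }i\ge t)\le Ce_t\qquad\text{for all }t.$$

*Proof.* We charge each lapse to a decrease in expected cost.

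The beliefs at which some hedge is optimal form a compact set containing no point mass. On this set, $g\ge g_0$ for some $g_0>0$. By (1),
$$g_0\,P(M_i\text{ is a hedge})\le\zeta_i-\zeta_{i+1}.\tag{2}$$

Now fix distinct guesses $a,b$. The beliefs at which $b$ is optimal form a polytope, on which $J(a,q)-J(b,q)\ge0$. By separation, the inequality is strict at every vertex with $q_a>0$. Hence, for some $\alpha>0$,
$$J(a,q)-J(b,q)\ge\alpha q_a$$
at every vertex, and by linearity on the whole polytope. Choose one $\alpha$ for all pairs. Since
$$P(H=M_i=a,\ M_{i+1}=b)=E\big[(p_{i+1})_a;\ M_i=a,\ M_{i+1}=b\big],$$
equation (1) gives
$$\alpha\,P\big(M_i=H,\ M_{i+1}\in\Theta\setminus\{H\}\big)\le\zeta_i-\zeta_{i+1}.\tag{3}$$

A lapse ends in a hedge or in a wrong guess. Summing (2) and (3), the expected number of lapses by agents after $t$ is at most $(g_0^{-1}+\alpha^{-1})\zeta_t$. As $\zeta_t\le e_t$, the stated bound holds with $C=1+g_0^{-1}+\alpha^{-1}$. Lemma 2 then gives almost sure learning, and (2) bounds the expected number of hedges. ∎

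Dia's costs with three or more messages are separated. The two guesses have equal cost only at the belief $(1/2,1/2)$, and there a hedge is strictly cheaper. Thus, for $D\ge3$, Theorems 3 and 4 of [Dia09] hold almost surely, with no further assumption.

### 5.2 The Non-separated Case

**Theorem 2.** *Suppose that the cost is not separated. Then there are a prior, which can be taken arbitrarily close to uniform, and unbounded signals on a countable set, such that under every tie-breaking rule the network learns in probability but not almost surely.*

Fix distinct guesses $a,b$ that are both optimal for a belief $q$ with $q_a>0$. Split the remaining states into
$$Z_+=\{\theta\ne a,b:q_\theta>0\},\qquad Z_0=\{\theta\ne a,b:q_\theta=0\}.$$
We will introduce rare signals that exchange the messages $a$ and $b$ at posteriors close to $q$. These exchanges produce many lapses while barely lowering the expected cost.

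An *instance* consists of a prior and vectors $\ell_s\ge0$, $s\in\mathbb N$, with $\sum_s\ell_s=\mathbf 1$. During the proof we allow zero likelihoods. Instances form a complete metric space under the $\ell^1$ distance. An instance is *tie-free* if each agent almost surely has a unique optimal message.

**Lemma 3.** *Let instances converge to a tie-free instance. For each $T$ and any tie-breaking rules, the laws of $(H,M_1,\dots,M_T)$ converge.*

*Proof.* Use induction on $T$. At each pair of received message and signal that has positive probability in the limit, the optimum is strict, so the decisions eventually agree. Finitely many such pairs carry all but an arbitrarily small amount of probability. ∎

Put $K=2^{2mD^3}$ and $\rho=\kappa^2/(8mK)$. Call an instance *accurate* if, for each $\theta\in\Theta$, we have $\pi_\theta>1/(2m)$ and the signal numbered $\theta$ satisfies $\ell_\theta(\theta)>1-2\kappa\rho$. Accurate instances form a nonempty open set and have two properties.

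- **(A1)** Given any received message, an agent errs with probability at most $\rho$, because naming her signal whenever it lies in $\Theta$ would cost at most $2\kappa\rho$. Hence $e_t\le\rho$ and $x_t(\theta)_\theta\ge1/(4m)$. Also, an agent who receives a hedge lowers the conditional expected cost by at least $\kappa$.
- **(A2)** On signal $\theta$, the first agent sends $\theta$, and so does any agent who receives $\theta$. This follows from dominance.

**Proposition 1.** *For every $n$, every nonempty open set $\mathcal O$ of accurate instances contains a tie-free instance with $\Phi>n$.*

*Proof.* Suppose instead that $\Phi\le n$ for all tie-free instances in $\mathcal O$.

Call a signal *positive* if all its likelihoods are positive, and *revealing* if exactly one is. Choose an instance in $\mathcal O$ with finitely many signals, all positive, such that any $m$ of their likelihood vectors are linearly independent. These are the *old* signals.

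An *extension* is obtained as follows. Move the prior by less than $\delta$. Add at most $m+2$ positive or revealing signals with likelihoods at most $2\delta$. Rescale the old vectors coordinatewise so that the total is again $\mathbf 1$; this preserves their linear independence. Fix $\delta>0$ small enough that all extensions lie in $\mathcal O$ and all old likelihoods stay above some $\beta>0$.

In an extension, $x_t(c)$ is strictly positive for each guess $c$, by (A2). For a hedge it is strictly positive or zero, since revealing signals lead to guesses. With the signals fixed, a first tie therefore imposes one of countably many nontrivial linear equations on the prior. So almost every prior is tie-free.

**I. Choosing a prior for which the network settles.**

*Claim. Fix the signals of an extension with $m$ added signals. Every nonempty open set of allowed priors contains a tie-free prior for which $x_t$ converges to a limit $x$ such that:*

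- *$x(c)=0$ for every hedge $c$;*
- *$x(c)_\theta=0$ whenever $c\ne\theta$ and $\theta$ has a revealing signal;*
- *each guess $c$ is uniquely optimal for $x(c)\circ\ell_s$, for every positive signal $s$.*

A *departure* is a triple $(t,c,s)$ such that agent $t$, on receiving the guess $c$ and the positive signal $s$, does not send $c$. It contributes at least $\ell_s(c)/(4m)$ to $\Phi$. The number of departures is therefore bounded over tie-free priors.

Take a tie-free prior in the given set with the largest number of departures, all occurring by time $T$. Nearby priors produce the same decisions through time $T$. By maximality, those that are tie-free have no later departure.

Since decisions depend only on ratios, we may treat priors as unnormalized positive vectors. Let $B_T$ be an open Euclidean ball of small radius $r$ around the chosen prior. We construct nested balls $B_t$ of radius $rK^{T-t}$ on which the decisions through time $t$ are strict and constant.

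On $B_t$ we have $x_t(c)=\pi\circ f_t(c)$ for fixed vectors $f_t(c)$. A tie for agent $t+1$ lies on a hyperplane $\langle\pi\circ y,\ell_s\rangle=0$, where $s$ is positive and
$$y=f_t(c)\circ\big(J(c',\cdot)-J(c'',\cdot)\big)\ne0.$$
If this hyperplane meets $B_t$, the center $\pi^\circ$ of $B_t$ satisfies
$$|\langle\pi^\circ\circ y,\ell_s\rangle|\le r|y|\le4mr\,|\pi^\circ\circ y|.$$
For $r$ small, depending only on the signals, linear independence allows this for at most $m-1$ old signals for each $y$. There are at most $D^3$ vectors $y$, so at most $2mD^3$ hyperplanes meet $B_t$. Any one hyperplane can be avoided by passing to a ball of half the radius. This gives $B_{t+1}$.

Consider a tie-free prior in $B_t$. After time $T$ no mass passes from guesses to hedges, so by (A1) the mass on hedges at time $t$ is $O(\rho^{t-T})$. In a state with a revealing signal, all mass converges to the correct guess. In any other state, the mass on each guess is nondecreasing, and its remaining increase is at most the mass on hedges.

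Thus $x$ exists and has the first two properties. Moreover, for each guess $c$,
$$x(c)=\pi\circ\hat f_t(c)+O(\rho^{t-T}),$$
where $\hat f_t(c)$ is $f_t(c)$ with the coordinates of revealed states replaced by their limits, 0 or 1.

For a guess $c$, a message $c'\ne c$ and a positive signal $s$, consider the linear function
$$\pi\mapsto J(c',\pi\circ\hat f_t(c)\circ\ell_s)-J(c,\pi\circ\hat f_t(c)\circ\ell_s).$$
Its coefficient of $\pi_c$ is bounded below by a positive constant independent of $t$. The part of $B_t$ on which one of these finitely many functions is within the above error of zero thus has relative volume $O((\rho K)^{t-T})$, which tends to zero.

For large $t$, choose a tie-free prior outside this part. Then every difference $J(c',x(c)\circ\ell_s)-J(c,x(c)\circ\ell_s)$ is nonzero. It is also nonnegative, since there are no late departures. This proves the claim.

**II. Making the errors in $Z_+$ comparable.** For $\varepsilon\in(0,1)$, add signals $r_\theta$, $\theta\in\Theta$, with likelihood vectors
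$$\delta(\mathbf 1_\theta+\varepsilon\mathbf 1)\quad(\theta\in Z_+),\qquad \delta\mathbf 1_\theta\quad(\theta\notin Z_+).$$
Step I gives a prior $\bar\pi$ and a limit $\bar x$. We show that, for some $\gamma>0$ independent of $\varepsilon$ and for all $\theta\in Z_+$,
$$\bar x(c)_\theta\le\varepsilon/\kappa\quad(c\ne\theta),\qquad \bar x(a)_\theta,\ \bar x(b)_\theta\ge\gamma\varepsilon.\tag{4}$$

If the upper bound failed, $\theta$ would dominate $\bar x(c)\circ\ell_{r_\theta}$, contrary to Step I.

For the lower bound, take $c\in\{a,b\}$ and let $\varphi_t=P(M_{t+1}\ne c\mid M_t=H=c)$. Then $\sum_t\varphi_t\le4mn$. There are two kinds of step.

- Suppose $r_\theta$ causes no departure from $c$. Every other signal has $\ell_s(\theta)\le\ell_s(c)/\beta$. Using (A2), the fraction of $x_t(c)_\theta$ that stays at $c$ is at least $\max(\beta,1-\varphi_t/\beta)\ge\exp(-C_\beta\varphi_t)$, where $C_\beta$ depends only on $\beta$.
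- Suppose $r_\theta$ causes a departure from $c$. Then $c$ does not dominate $x_t(c)\circ\ell_{r_\theta}$, which forces $x_t(c)_\theta>\kappa\varepsilon/(8m)$. At least a fraction $\beta$ of this mass stays.

Since $x_1(c)_\theta\ge\beta/(2m)$, we obtain (4) with $\gamma=\beta\kappa\exp(-4mnC_\beta)/(8m)$.

Put $Q=1+4/(\kappa\gamma)$. From now on, fix $\varepsilon$ so that $\varepsilon\le\kappa^2q_\theta/(8mQ)$ for all $\theta\in Z_+$.

**III. Leaving much smaller errors in states $a$ and $b$.** For small $\eta>0$, replace the likelihood vectors of $r_a$ and $r_b$ by
$$\delta(\mathbf 1_a+\eta\mathbf 1_b+\eta^2\mathbf 1),\qquad \delta(\mathbf 1_b+\eta\mathbf 1_a+\eta^2\mathbf 1).$$
Step I gives a prior within $\eta$ of $\bar\pi$ and a limit $x$. We show that, as $\eta\to0$,
$$x\to\bar x,\qquad x(a)_b,\ x(b)_a\ge\gamma'\eta,\qquad x(c)_a+x(c)_b=O(\eta^2)\quad(c\ne a,b),\tag{5}$$
where $\gamma'=\beta\kappa/(8m)$.

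By the strictness in Step I, $\bar x$ has a neighborhood $\mathcal U$ on which, for small $\eta$, copying a guess is the unique optimal response to every old signal and to every $r_\theta$ with $\theta\in Z_+$. Given $\sigma>0$, Lemma 3 provides a $T$ such that $|x_T-\bar x|<\sigma$ for all small $\eta$.

Suppose $x_T,\dots,x_{t-1}\in\mathcal U$. Consider the changes of message made by agents $T+1,\dots,t$ on the event $H\notin\{a,b\}$. They are of three types, with the following expected numbers:

- $N_0$ counts changes from a hedge and changes caused by a revealing signal;
- $N_1$ counts changes from the correct guess caused by $r_a$ or $r_b$;
- $N_2$ counts changes from a wrong guess caused by $r_a$ or $r_b$.

The signals $r_a,r_b$ have likelihood $\delta\eta^2$ in every state outside $\{a,b\}$. By (A1), a departure from a guess $c\ne a,b$ therefore contributes at most $4m\rho$ times as much to $N_2$ as to $N_1$. By dominance, $r_a$ causes no departure from $a$. A departure from $a$ on $r_b$ contributes at most $\delta\eta^2$ to $N_2$ and at least $\delta\eta/(4m)$ to $\Phi$. The guess $b$ is symmetric. Hence
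$$N_2\le4m\rho N_1+4mn\eta.\tag{6}$$

Write $\zeta_i=W_i+Y_i$, where $W_i=E[J(M_i,H);\,H\in\{a,b\}]$. Then $W_T\le\sigma$. With probability at least $1-\sigma$, the message $M_T$ is a guess and is correct unless $H\in Z_+$. When $H\in Z_+$, the first change away from a wrong guess is counted by $N_2$. It follows that
$$Y_T-Y_t\le\sigma+N_2.\tag{7}$$
By (1) and (A1),
$$\kappa N_0\le\zeta_T-\zeta_t\le2\sigma+N_2.$$
A lapse raises the cost by at least $2\kappa$, and no change lowers it by more than 1. As $\zeta_t\le\zeta_T$,
$$2\kappa N_1-N_0-N_2\le Y_t-Y_T\le W_T\le\sigma.$$
The last two displays give $2\kappa N_1\le(3\sigma+2N_2)/\kappa$. Combining this with (6) and $8m\rho\le\kappa^2$, we get $N_0+N_1+N_2=O(\sigma+\eta)$, uniformly in $T$ and $t$.

This bounds the movement of mass in the states outside $\{a,b\}$. For states $a$ and $b$, (7) gives $W_t\le W_T+Y_T-Y_t=O(\sigma+\eta)$. Thus $|x_t-\bar x|=O(\sigma+\eta)$. For small $\sigma$ and $\eta$ this puts $x_t$ in $\mathcal U$, so by induction the estimate holds for all $t\ge T$. Since $\sigma$ is arbitrary, the first part of (5) follows.

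Fix one such $\sigma$ and $T$. In state $b$, after time $T$, only $r_b$ can move mass away from $a$. By dominance, this requires $x_t(a)_b+\eta^2>\kappa\eta/(4m)$, and at least a fraction $\beta$ of the mass stays. Also $x_T(a)_b\ge\beta^T/(2m)$. So $x(a)_b\ge\gamma'\eta$ for small $\eta$, and likewise for $x(b)_a$.

Finally, take a guess $c\ne a,b$, and suppose by symmetry that $x(c)_b\ge x(c)_a$. By Step I, $b$ does not dominate $x(c)\circ\ell_{r_b}$. Hence $\kappa x(c)_b\le\eta x(c)_b+\eta^2$. This completes the proof of (5).

**IV. A long exchange between $a$ and $b$.** Put $k=\eta^{-3/2}$ and define $u,u'\in\mathbb R_+^m$ as follows.

- For $\theta\in Z_+$, let $u_\theta=q_\theta/x(a)_\theta$ and $u'_\theta=q_\theta/x(b)_\theta$.
- For $\theta\in Z_0$, let $u_\theta=u'_\theta=4mQ/\kappa$.
- For $\theta\in\{a,b\}$, put $S_\theta=x(a)_\theta+x(b)_\theta$, and let $u_\theta,u'_\theta$ be the roots of $y^2-ky+kq_\theta/S_\theta=0$. Take $u_b$ and $u'_a$ to be the larger roots.

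For small $\eta$, the larger roots lie in $[k/2,k]$ and the smaller ones in $[q_\theta,8m]$.

Define a path $x^\tau$, $\tau\ge0$, starting at $x$, by keeping all messages other than $a,b$ fixed and solving
$$\frac{d}{d\tau}x^\tau(a)=x^\tau(b)\circ u'-x^\tau(a)\circ u=-\frac{d}{d\tau}x^\tau(b).\tag{8}$$
The coordinates in $Z_+\cup Z_0$ are constant. Coordinates $a$ and $b$ both relax at rate $k$. Explicitly, with $d_a=x(b)_a-q_a/u'_a$ and $d_b=x(a)_b-q_b/u_b$,
$$x^\tau(a)-x(a)=x(b)-x^\tau(b)=(1-e^{-k\tau})(d_a\mathbf 1_a-d_b\mathbf 1_b).$$
By (5), $d_a$ and $d_b$ tend to zero with $\eta$ and are at least $\gamma'\eta/2$. Moreover,
$$\begin{aligned}
x^\tau(a)\circ u&=q+e^{-k\tau}\,(u_bd_b\mathbf 1_b-u_ad_a\mathbf 1_a),\\
x^\tau(b)\circ u'&=q+e^{-k\tau}\,(u'_ad_a\mathbf 1_a-u'_bd_b\mathbf 1_b).
\end{aligned}\tag{9}$$

Regard $u$ and $u'$ as likelihood vectors, up to scale. For small $\eta$, the following decisions are uniquely optimal along the whole path.

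1. *On $u$, guess $a$ changes to $b$. On $u'$, guess $b$ changes to $a$.* We have $u_bd_b\ge\gamma'k\eta/4\to\infty$ and $u_ad_a\le8m$, so $b$ dominates the first bracket in (9). As $b$ is optimal for $q$, it is uniquely optimal for the sum. The second line is symmetric.

2. *On $u$, guess $b$ is copied. On $u'$, guess $a$ is copied.* The coordinate of the received guess is at least $k/(8m)$, while the other coordinates stay bounded.

3. *On $u$ or $u'$, every guess $c\ne a,b$ is copied.* By (4), (5) and the choice of $\varepsilon$, coordinate $c$ is at least $Q/\kappa$. The others sum to at most $4/(\kappa\gamma)+O(k\eta^2)\le Q$.

4. *On every positive signal of Step III, every guess is copied.* For signals other than $r_a,r_b$, this holds because the path lies in $\mathcal U$. For guesses other than $a,b$, it follows from Step I. For $r_a$ at $a$ and $r_b$ at $b$, it follows from dominance.

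   It remains to treat $r_b$ at $a$, since $r_a$ at $b$ is symmetric. By Step I, $a$ is uniquely optimal for $v=x(a)\circ\ell_{r_b}$. It also dominates $v-v_b\mathbf 1_b$. The vector $x^\tau(a)\circ\ell_{r_b}$ is a convex combination of these two vectors plus a nonnegative multiple of $\mathbf 1_a$.

Fix such an $\eta$, and put $\tau_1=4m(n+1)/q_a$. For small $\lambda>0$, add two more signals with likelihood vectors $\lambda(u+\lambda\mathbf 1)$ and $\lambda(u'+\lambda\mathbf 1)$. Choose a tie-free prior within $\lambda$ of the prior of Step III.

By compactness, there is a $\xi>0$ such that, for small $\lambda$, decisions 1–4 hold whenever $x_t$ is within $2\xi$ of $\{x^\tau:0\le\tau\le\tau_1\}$. By Lemma 3, there is a $T$ with $|x_T-x|<\xi$ for all small $\lambda$.

As long as these decisions hold, apply the agents' transition matrices, state by state, to $x$ in place of $x_T$. In a state of $Z_0$, the mass stays at the correct guess. In any other state $\theta$, mass moves only between $a$ and $b$, with probabilities $\lambda u_\theta+\lambda^2$ and $\lambda u'_\theta+\lambda^2$. This is Euler's scheme for (8), with local error $O(\lambda^2)$. Stochastic matrices do not increase $\ell^1$ distances, so by induction
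$$|x_{T+i}-x^{\lambda i}|\le\xi+O(\lambda)<2\xi\qquad(0\le i\le\tau_1/\lambda).$$

Decision 1 is therefore taken by at least $\tau_1/\lambda$ agents. Each contributes at least $\lambda u_a/(4m)\ge\lambda q_a/(4m)$ to $\Phi$, through lapses in state $a$. Thus $\Phi\ge n+1$ for a tie-free instance in $\mathcal O$, a contradiction. ∎

*Proof of Theorem 2.* By Proposition 1 and Lemma 3, for each $n$ there is a dense open set of accurate instances on which $\Phi>n$ under every tie-breaking rule. The following conditions also define dense open sets:

- for given $s$ and $\theta$, that $\ell_s(\theta)>0$;
- for given $\theta$ and integer $R$, that some signal has $\ell_s(\theta)>R\sum_{\theta'\ne\theta}\ell_s(\theta')$.

By Baire's theorem, a dense set of accurate instances satisfies all these countably many conditions. In particular, the prior can be taken arbitrarily close to uniform. Such an instance has mutually absolutely continuous, unbounded signals and $\Phi=\infty$. Lemmas 1 and 2 complete the proof. ∎

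**Corollary 1.** *A cost function yields almost sure learning for all priors and all unbounded signals if and only if it is separated. In particular, if wrong guesses cost 1 and the only hedge has constant cost $c_*\in(0,1]$, this guarantee holds if and only if $c_*<1/2$, for every $m\ge2$.*

*Proof.* The first statement combines Theorems 1 and 2. If $c_*<1/2$, an optimal guess has posterior probability above $1/2$, so two guesses cannot both be optimal. If $c_*\ge1/2$, guesses 1 and 2 are both optimal for $(1/2,1/2,0,\dots,0)$. ∎

With two states, there are thus a prior and signals for which myopic agents learn almost surely with three messages but not with two. Theorem 5 of [Dia09], which transfers failure from two messages to three, should therefore not be read as a statement about myopic networks with general priors. The binary rules built in its proof need not be myopic.

### 5.3 Rates That Force Almost Sure Learning

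For an arbitrary random sequence, an error probability of order $1/t$ does not imply almost sure convergence. For myopic messages it does.

**Theorem 3.** *For any cost and signals in the model of Section 3, if $e_t=O(1/t)$, then the network learns almost surely.*

*Proof.* Fix $\theta$ and put $L(s)=\sum_{\theta'\ne\theta}\ell_s(\theta')/\ell_s(\theta)$. In state $\theta$, its mean is $m-1$. A lapse by agent $t+1$ in this state requires that $\theta$ not dominate $x_t(\theta)\circ\ell_{X_{t+1}}$, and hence that
$$e_tL(X_{t+1})>\kappa(\pi_\theta-e_t).$$
For some $\alpha>0$ and all large $t$, this implies $L(X_{t+1})>\alpha t$. Since
$$\sum_{t\ge1}P(L(X_1)>\alpha t\mid H=\theta)\le(m-1)/\alpha,$$
we have $\Phi<\infty$. Now apply Lemma 1. ∎

The binary example of [LADO09] discussed by Dia has equal priors and signal densities $2(1-s)$ and $2s$ on $[0,1]$. There $e_{t+1}=e_t-e_t^2$, so $e_t\le1/t$. This network learns almost surely, contrary to the second conjecture.

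**Theorem 4.** *Let $\omega(t)\to\infty$. Take three equally likely states, no hedges, unit cost for wrong guesses, and uniformly random tie-breaking. There are unbounded signals for which $e_t\le\omega(t)/t$ for all large $t$, but the network does not learn almost surely.*

*Proof.* Set $\delta_1=1/100$ and $\delta_{k+1}=\delta_k\varepsilon_k$. Choose the $\varepsilon_k>0$ successively so that $\varepsilon_1\le1/100$, $\varepsilon_{k+1}\le\varepsilon_k/4$, and $\omega(t)\ge67/\delta_k$ for all $t\ge1/\varepsilon_k$.

Group $k$ consists of five signals, whose likelihood vectors are $\delta_k$ times
$$(1,\varepsilon_k,8\varepsilon_k),\quad(\varepsilon_k,1,8\varepsilon_k),\quad(2,1,16\varepsilon_k),\quad(1,2,16\varepsilon_k),\quad(\varepsilon_k,\varepsilon_k,1).$$
The group has probability at most $5\delta_k$ in each state. One further signal takes the remaining probability, which exceeds $0.9$. These signals are unbounded.

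**I. The rate.** An agent could copy except on the first, second and fifth signals of group $k$, on which she names the state with the largest likelihood. Therefore $e_{t+1}\le(1-\delta_k)e_t+16\delta_k\varepsilon_k$, and
$$e_t\le16\varepsilon_k+e_i\exp(-\delta_k(t-i))\qquad(i\le t).$$
For $1/\varepsilon_k\le t<1/\varepsilon_{k+1}$, apply this with $k$ up to time $\lceil t/2\rceil$ and with $k+1$ afterwards:
$$e_t\le16\varepsilon_{k+1}+16\varepsilon_k\exp(-\delta_{k+1}t/3)+\exp(-\delta_kt/3).$$
Hence $te_t\le16+48\varepsilon_k/\delta_{k+1}+3/\delta_k\le67/\delta_k\le\omega(t)$.

**II. The lapses.** By the symmetry between states 1 and 2, we can write
$$3x_t(1)=(A,y,w),\qquad3x_t(2)=(y,A,w),\qquad3x_t(3)=(z,z,B),$$
with entries depending on $t$. Choose $T$ such that $A,B\ge0.99$ from time $T$ on. After $T$, the remaining signal always leads to copying, and group $j$ acts as follows.

- Message 1 changes to 2 on the second signal if $y>\varepsilon_jA$. It may change to 3 on the fifth signal. Message 2 behaves symmetrically.
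- If $z>8\varepsilon_jB$, message 3 changes to 1 on the first and third signals, and to 2 on the second and fourth.

At equality these changes are randomized, and no others occur.

By mutual absolute continuity, $y_T,z_T>0$. Fix any $k$ large enough that $y_T>\varepsilon_k$ and $z_T\ge7\varepsilon_k$. Consider the times $T\le t\le T+1/(40\delta_{k+1})$.

Groups $j\le k$ can reduce $z$ only when $z\ge7\varepsilon_k$, and every step retains at least $0.9z$. The groups $j>k$ together remove a fraction at most $10\delta_{k+1}$ per step. Throughout the interval, therefore,
$$z\ge0.9\cdot7\varepsilon_k\cdot\tfrac34>4\varepsilon_k.$$
In particular, every group $j>k$ moves mass out of message 3.

We claim that $h=y-\varepsilon_kA$ stays positive on this interval. It is positive at time $T$. While it is positive, group $j$ makes three contributions to its increment.

- Exchanges between messages 1 and 2 contribute $-(1+\varepsilon_k)\delta_j(y-\varepsilon_jA)^+$. This is at least $-2\delta_jh$ for $j\le k$, and at least $-2\delta_j(h+\varepsilon_k)$ for $j>k$.
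- Changes from 1 to 3 remove equal fractions of $A$ and $y$, and contribute at least $-\delta_jh$.
- Changes from 3 to 1, when they occur, contribute $\delta_jz(\varepsilon_j-\varepsilon_k)$ and $\delta_jz(1-2\varepsilon_k)$. For $j\le k$, both terms are nonnegative. For $j>k$, both occur, and their sum is at least $2\delta_j\varepsilon_k$.

Adding these gives $h_{t+1}\ge(1-3\sum_j\delta_j)h_t>0$, which proves the claim.

So the second signal of group $k$ overturns message 1 for at least $1/(40\delta_{k+1})$ agents. The resulting lapses in state 1 contribute at least
$$\frac{0.33\,\delta_k\varepsilon_k}{40\,\delta_{k+1}}=\frac{0.33}{40}$$
to $\Phi$. Different values of $k$ involve different signals, so $\Phi=\infty$. By Lemma 1, the network does not learn almost surely. ∎

## 6 Conclusion

### 6.1 Summary

In our model, with unbounded signals, separation is exactly what guarantees that a myopic tandem learns almost surely. Under a separated cost, each reversal of a correct guess is paid for by a proportional decrease in expected cost, and only a finite decrease is available. Under any other cost, suitable signals make reversals almost free. An error rate of $O(1/t)$ rules this out for every cost.

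### 6.2 Areas for Future Research

Theorem 2 is nonconstructive, and its prior cannot be prescribed exactly. Explicit examples for every non-separated cost and every prior would be of interest. We also do not characterize, for a fixed non-separated cost with three or more states, which signals give almost sure learning.

## References

[ADLO11] D. Acemoglu, M. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies* 78, 2011.

[AM21] I. Arieli and M. Mueller-Frank. A general analysis of sequential social learning. *Mathematics of Operations Research* 46, 2021.

[BF04] A. Banerjee and D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior* 46, 2004.

[Che26] X. Chen. Herding with multiple states. arXiv:2611.13632, 2026.

[Cov69] T. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 1969.

[Dia09] M. Dia. *On Decision Making in Tandem Networks.* M.Eng. thesis, MIT, 2009.

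[DOT13] K. Drakopoulos, A. Ozdaglar and J. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory* 59, 2013.

[KLLR24] N. Kartik, S. Lee, T. Liu and D. Rappoport. Beyond unbounded beliefs: how preferences and information interplay in social learning. *Econometrica* 92, 2024.

[LADO09] I. Lobel, D. Acemoglu, M. Dahleh and A. Ozdaglar. Rate of convergence of learning in social networks. *Proceedings of the American Control Conference*, 2009.

[PA92] J. Papastavrou and M. Athans. Distributed detection by a large team of sensors in tandem. *IEEE Transactions on Aerospace and Electronic Systems* 28, 1992.

[RV19] D. Rosenberg and N. Vieille. On the efficiency of social learning. *Econometrica* 87, 2019.

[SS00] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica* 68, 2000.
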